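\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of Multi-Threshold Optimality\\
for the Age of System Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a scheduling problem of Kriouile, Assaad, and Soleymani,
in which a sensor helps a remote controller stabilize a binary Markov source
by sending a compressed update, an uncompressed update, or nothing. Suppose
that instability is at least as likely to persist as to arise, and that
uncompressed updates are the more effective ones. Their main theorem states
that a policy with two ordered thresholds then minimizes the long-run average
of the age of system instability plus the energy cost. We give a short,
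self-contained proof that uses no value iteration, no discounting, and no
existence theorem. We solve the Bellman equation forward in the state, at the
optimal average cost. If the solution ever decreased, then perturbing and
truncating it would give a lower bound on the optimal cost that exceeds the
optimal cost. Two limiting cases, in which a reset of the age can be certain,
are settled by direct constructions.
\end{abstract}

\section{Introduction}
A remote controller can correct a system only as well as its information
allows, and better information costs more energy to send. Kriouile, Assaad,
and Soleymani~\cite{kas} modeled this trade-off with the age of system
instability (AoSI), which counts the consecutive slots that a source has spent
in its unstable mode. Their sensor chooses among three actions, and their main
theorem~\cite[Theorem~1]{kas} says that it should idle at low ages, send
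compressed updates at intermediate ages, and send uncompressed updates at high
ages.

The substance of this theorem is that the Bellman equation has a nondecreasing
solution and that this solution yields an optimal policy. We derive both facts
from two observations:
\begin{enumerate}
\item \textbf{The equation is a recursion.} The age either grows by one or
resets. Unless a reset can be certain, the equation at age $s$ therefore
determines the value at age $s+1$. Every trial value $\theta$ of the average
cost gives exactly one normalized solution.
\item \textbf{A decrease certifies a lower bound.} If this solution decreases
at some age, we hold it constant from that age on. The resulting bounded
function shows that every policy costs at least $\theta$.
\end{enumerate}
A decrease survives a small increase of $\theta$. Hence there can be none when
$\theta$ is the optimal cost, and the thresholds follow.

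This paper proves the theorem in this way under the assumptions of~\cite{kas},
which are recalled in Section~\ref{sec:model}. The proof includes the
solvability of the Bellman equation and optimality among all causal policies.
It also shows that the thresholds are finite whenever transmissions affect the
source.

\subsection{Related Work}
The proof in~\cite{kas}, like earlier work on the age of incorrect
information~\cite{aoii}, rests on the monotonicity of the value function. It
shows by induction that the value iterates are monotone, passes to the limit,
and compares the actions in pairs. The solvability of the Bellman equation, the
convergence of the iterates, and the optimality of the resulting policy are
taken as known. With infinitely many states and unbounded costs, such facts
need a separate theory; see, e.g., \cite{sennott,cavazos,puterman}. Threshold
theorems for related models have been obtained by first solving a discounted
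problem and then letting the discount vanish~\cite{yao,apz}, and, for two
actions, through partial conservation laws~\cite{nino}.

The closest precedent for our method is the work of George and
Harrison~\cite{gh} on service-rate control of a queue. They express the
solution of the optimality equation recursively in terms of the average cost,
and obtain a monotone optimal policy through a sequence of problems with
truncated holding costs. Recursions driven by a trial average cost are also
used in~\cite{collins,gupta}. We borrow the ideas of recursion and truncation
from this literature. The telescoping bound~\eqref{eq:tel} below is
standard~\cite{puterman}, and our final comparison of the actions is the one
in~\cite{kas}, written more compactly. For the limiting cases we use two
familiar devices: the least cost until absorption, and a downward recursion
from an affine tail, as in~\cite{mks}.

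Our contribution is to run the recursion at the optimal cost itself and to
obtain monotonicity from a single contradiction, so that no sequence of
approximating problems is needed. The proofs invoke none of the results cited
above.

\subsection{Paper Outline}
Section~\ref{sec:model} recalls the model and the problem.
Section~\ref{sec:main} states the main result, Section~\ref{sec:num}
illustrates the argument on an example, and Section~\ref{sec:concl} concludes.
The proof consists of Section~\ref{sec:structure} and the appendices.

\section{System Model}\label{sec:model}
\subsection{Networked System Description}
The model is that of~\cite{kas}. Left alone, the source stays in its stable
mode with probability $r_0$ and in its unstable mode with probability $r_1$,
where $r_0+r_1\ge1$. In slot $t$ the sensor idles ($\delta(t)=0$), sends a
compressed update ($\delta(t)=1$), or sends an uncompressed update
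($\delta(t)=2$). These actions consume energy $\lambda_0=0$, $\lambda_1\ge0$,
and $\lambda_2\ge0$. The condition $\lambda_1<\lambda_2$ of~\cite{kas} will not
be needed. An update is decoded with probability $\rho$. A decoded update
stabilizes the source with probability $p$ if it is compressed and $q$ if it is
not, where $0\le p<q\le1$.

\subsection{Semantic Metric Evolution}
Let $s(t)\in\{0,1,2,\dots\}$ be the AoSI. Under action $\delta$, it moves from
$s$ to $s+1$ with probability $r(s)\beta_\delta$, and to $0$ otherwise, where
\begin{gather*}
r(0)=1-r_0,\qquad r(s)=r_1\quad(s\ge1),\\
\beta_0=1,\qquad \beta_1=1-\rho p,\qquad \beta_2=1-\rho q .
\end{gather*}
The assumption $r_0+r_1\ge1$ says that $r(\cdot)$ is nondecreasing.

If $\rho r_1=0$, the actions have no effect on the transitions. Idling is then
optimal in every state, which is the multi-threshold policy with both
thresholds infinite. From now on we assume $\rho r_1>0$, so that
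$\beta_2<\beta_1\le\beta_0$.

\subsection{Problem Statement}
The cost in slot $t$ is $C(t)=s(t)+\lambda_{\delta(t)}$. Given $s(0)$, the
problem is
\begin{equation}\label{eq:problem}
\underset{\pi\in\Pi}{\text{minimize}}\quad
\liminf_{T\to\infty}\frac1T\,\mathbb E^\pi\Big[\sum_{t=0}^{T-1}C(t)\Big],
\end{equation}
where $\Pi$ is the set of causal, possibly randomized, policies. Let
$\theta^*\ge0$ be the infimum of this objective over all policies and all
initial states. It is finite: if action $2$ is always used, then
$\mathbb E[s(t+1)]\le r_1\beta_2(\mathbb E[s(t)]+1)$ with $r_1\beta_2<1$, so
$\mathbb E[s(t)]$ is bounded.

\section{Main Result}\label{sec:main}
In this section, we write the Bellman equation in scalar form and state the
structure of its solution. We then record a by-product of the proof.

\subsection{Bellman Equation and Optimal Solution Structure}
\label{sec:structure}
Adding a constant to the differential cost-to-go function $V$ does not affect
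the Bellman equation, so we always normalize $V(0)=0$. The equation
of~\cite{kas} then reads
\begin{equation}\label{eq:bellman}
\theta+V(s)=s+\phi\big(r(s)V(s+1)\big),\qquad s\ge0,
\end{equation}
where $\phi$ is the continuous nondecreasing function
\begin{equation}\label{eq:phi}
\phi(x)=\min_{\delta\in\{0,1,2\}}\{\lambda_\delta+\beta_\delta x\}.
\end{equation}
Let $a(x)$ be the largest minimizer in~\eqref{eq:phi}. The \emph{greedy policy}
of $V$ takes the action $a\big(r(s)V(s+1)\big)$ in state $s$.

Suppose that a function $U$ with $U(0)=0$ satisfies
\begin{equation}\label{eq:sub}
\theta+U(s)\le s+\phi\big(r(s)U(s+1)\big),\qquad s\ge0 .
\end{equation}
Given the history up to and including $\delta(t)$, the mean of $U(s(t+1))$ is
$r(s(t))\beta_{\delta(t)}U(s(t)+1)$. Hence, under any policy,
$\mathbb E[C(t)]\ge\theta+\mathbb E[U(s(t))]-\mathbb E[U(s(t+1))]$. All terms
are finite because $s(t)\le s(0)+t$. Summing over $t$ gives
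\begin{equation}\label{eq:tel}
\mathbb E\Big[\sum_{t=0}^{T-1}C(t)\Big]\ge T\theta+U(s(0))-\mathbb E[U(s(T))],
\end{equation}
with equality if $U$ solves~\eqref{eq:bellman} and the policy is greedy.
Dividing by $T$, we obtain two facts:
\begin{itemize}
\item[(i)] If a bounded $U$ satisfies~\eqref{eq:sub}, then $\theta\le\theta^*$.
\item[(ii)] If a nonnegative $V$ solves~\eqref{eq:bellman}, then the upper
limit of the average cost of its greedy policy is at most $\theta$, from every
initial state. In particular, $\theta^*\le\theta$.
\end{itemize}

\begin{lemma}\label{lem:V}
For $\theta=\theta^*$, equation~\eqref{eq:bellman} has a nondecreasing solution
$V$ with $V(0)=0$. If $r_0<1$ and $\rho q<1$, there is no other solution with
$V(0)=0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:lemma}, and Appendix~\ref{app:limit} for the limiting
cases $r_0=1$ and $\rho q=1$.
\end{IEEEproof}

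In the limiting cases, \eqref{eq:bellman} can have other solutions, and our $V$
is the usual differential cost-to-go. For $r_0=1$, it is the least expected
cost until the source stabilizes. For $r_0<1$ and $\rho q=1$, it is the only
normalized solution that is bounded below.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, including $\rho r_1>0$, let
$V$ be as in Lemma~\ref{lem:V}. There are integers $0\le n_1\le n_2<\infty$
such that the minimum in the Bellman equation is attained by
\[
\delta=\begin{cases}
0 & \text{if } s<n_1,\\
1 & \text{if } n_1\le s<n_2,\\
2 & \text{if } s\ge n_2 .
\end{cases}
\]
This policy has average cost $\theta^*$ from every initial state, and therefore
solves~\eqref{eq:problem}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:theorem}.
\end{IEEEproof}

\subsection{Characterization of the Optimal Cost}
Let $r_0<1$ and $\rho q<1$, so that all the probabilities $r(s)\beta_\delta$
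are positive. Then $\phi$ is an increasing bijection of $\mathbb R$, with
inverse $y\mapsto\max_\delta(y-\lambda_\delta)/\beta_\delta$. Thus
\eqref{eq:bellman} is equivalent to
\begin{equation}\label{eq:forward}
V(s+1)=\max_{\delta\in\{0,1,2\}}
\frac{\theta+V(s)-s-\lambda_\delta}{r(s)\beta_\delta}.
\end{equation}
Denote by $V_\theta$ the sequence that this recursion generates from
$V_\theta(0)=0$. The next statement is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:test}
If $r_0<1$ and $\rho q<1$, then $V_\theta$ is nondecreasing if and only if
$\theta\ge\theta^*$.
\end{proposition}
\begin{IEEEproof}
If $V_\theta$ is nondecreasing, it is nonnegative, and (ii) gives
$\theta\ge\theta^*$. Conversely, the argument of Appendix~\ref{app:lemma}
applies unchanged to $V_\theta$ for any $\theta\ge\theta^*$.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
We illustrate the argument with $r_0=0.5$, $r_1=0.8$, $\rho=5/6$, $p=0.6$,
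$q=0.9$, $\lambda_1=1.2$, and $\lambda_2=2.1$. Table~\ref{tab:ex} lists exact
values given by~\eqref{eq:forward}.

\begin{table}[h]
\caption{The forward solution for three trial costs}\label{tab:ex}
\centering
\begin{tabular}{ccccc}
\toprule
$\theta$ & $V_\theta(1)$ & $V_\theta(2)$ & $V_\theta(3)$ & $V_\theta(4)$\\
\midrule
1.20 & 2.4 & 3.5   & 3.75  & 2.4375\\
1.25 & 2.5 & 3.875 & 5.125 & 6.375\\
1.30 & 2.6 & 4.25  & 7.25  & 17.25\\
\bottomrule
\end{tabular}
\end{table}

For $\theta=1.2$ the solution decreases after $s=3$, so $\theta^*>1.2$. For
$\theta=1.25$ it equals $1.25s+1.375$ for all $s\ge2$. Since $r_1<1$,
$\mathbb E[s(T)]$ is bounded under every policy, so \eqref{eq:tel} and (ii)
give $\theta^*=1.25$. The action $a(x)$ switches at $x=2.4$ and $x=3.6$, while
$r(s)V(s+1)$ equals $1.25$, $3.1$, and $4.1$ for $s=0,1,2$. Hence
$(n_1,n_2)=(1,2)$.

\section{Conclusion}\label{sec:concl}
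We have given an elementary proof of the multi-threshold theorem
of~\cite{kas}, under the assumptions of that paper. Outside two limiting cases,
the Bellman equation is a forward recursion, and a decrease in its solution
would contradict the definition of the optimal cost. This argument replaces
both the induction over value iterates and the theory needed to pass to their
limit.

\appendices
\section{Proof of Lemma \ref{lem:V}}\label{app:lemma}
Let $r_0<1$ and $\rho q<1$. By~\eqref{eq:forward}, for every $\theta$ the
Bellman equation has exactly one solution $V_\theta$ with $V_\theta(0)=0$, and
each $V_\theta(s)$ is continuous in $\theta$.

Suppose that $V_{\theta^*}(m+1)<V_{\theta^*}(m)$ for some $m\ge0$. By
continuity, $V_\theta(m+1)<V_\theta(m)$ for some $\theta>\theta^*$. The bounded
function $U(s)=V_\theta(\min\{s,m\})$ satisfies~\eqref{eq:sub} with equality
for $s<m$. For $s\ge m$,
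\begin{align*}
\theta+U(s)&=m+\phi\big(r(m)V_\theta(m+1)\big)\\
&\le s+\phi\big(r(m)V_\theta(m)\big)
 =s+\phi\big(r(s)U(s+1)\big),
\end{align*}
where the last equality holds because $r(s)=r(m)$ if $m\ge1$, and
$V_\theta(m)=0$ if $m=0$. Now (i) gives $\theta\le\theta^*$, a contradiction.
Hence $V_{\theta^*}$ is nondecreasing.

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
The slopes in~\eqref{eq:phi} satisfy $\beta_0\ge\beta_1>\beta_2$. Hence $a(x)$
is nondecreasing in $x$ and equals $2$ for large $x$.

The sequence $x_s=r(s)V(s+1)$ is nondecreasing, since both factors are
nonnegative and nondecreasing. It tends to infinity, since $\phi(x_s)\ge0$
and~\eqref{eq:bellman} give $V(s)\ge s-\theta^*$. So the greedy action $a(x_s)$
is nondecreasing in $s$ and eventually equals $2$. Take
$n_j=\min\{s:a(x_s)\ge j\}$ for $j=1,2$. By (ii) and the definition of
$\theta^*$, this policy has average cost $\theta^*$ from every initial state.

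\section{Limiting Cases of Lemma \ref{lem:V}}\label{app:limit}
\emph{Case $r_0=1$.} Put $V(0)=0$ and, for $s\ge1$,
\[
V(s)=\inf_{\delta_0,\delta_1,\dots}\ \sum_{k\ge0}
r_1^k\,\beta_{\delta_0}\cdots\beta_{\delta_{k-1}}\,(s+k+\lambda_{\delta_k}).
\]
This function is finite (take every $\delta_k=2$), and it is nonnegative and
nondecreasing because each term is. Separating the term $k=0$
gives~\eqref{eq:bellman} with $\theta=0$ for $s\ge1$. At $s=0$ the equation
reads $0=\phi(0)$, which is true. By (ii), $\theta^*=0$.

\emph{Case $r_0<1$ and $\rho q=1$.} Here $\beta_2=0<\beta_1$. So
$\phi\le\lambda_2$, and there is an integer $N\ge1$ such that
$\phi(x)=\lambda_2$ for $x\ge r_1N$. For $\theta\in[0,\lambda_2]$, the function
$V(s)=s+\lambda_2-\theta$ solves~\eqref{eq:bellman} on $s\ge N$. Use
\eqref{eq:bellman} to define $V(N-1),\dots,V(0)$ in turn. Then $V(0)$ is
continuous in $\theta$, nonnegative at $\theta=0$, and nonpositive at
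$\theta=\lambda_2$. Choose $\theta$ so that $V(0)=0$.

For $s\ge1$, \eqref{eq:bellman} shows that $V(s+1)\le V(s+2)$ implies
$V(s)\le V(s+1)$. Also $V(1)\ge0$, because
$0\le\theta=\phi(r(0)V(1))\le r(0)V(1)$. So $V$ is nondecreasing. The function
$U(s)=V(\min\{s,N\})$ satisfies~\eqref{eq:sub}: equality holds for $s<N$, and
for $s\ge N$ the inequality reads $N+\lambda_2\le s+\lambda_2$. By (i) and
(ii), $\theta=\theta^*$.

Finally, by~\eqref{eq:bellman}, any normalized solution for $\theta^*$ that is
bounded below tends to infinity. It therefore equals $s+\lambda_2-\theta^*$ for
large $s$, and coincides with $V$ by downward recursion.
\end{document}
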